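# The Regret Cost of Identification Is Bounded or an Iterated Logarithm in Finite Bandit Models, with Applications in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret minimization (RM) and best arm identification (BAI) conflict in multi-armed bandits. Yet Ma, Ding, Zhang and Zhou showed that, in dueling bandits with totally ordered arms, the best arm can be identified at any confidence with bounded weak regret. We determine when such compatibility holds and how much regret is necessary when it fails.

Our results cover every known finite class of distinguishable bandit models with finite Kullback–Leibler divergences. They also cover dueling bandits under any notion of winner determined by the majority tournament, when all gaps are at least a known $\Delta>0$. For each fixed problem, the least worst-case expected regret of a $\delta$-correct algorithm is either bounded or equal to $(c^*+o(1))\log^{(d)}(1/\delta)$, where $\log^{(d)}$ is the $d$-fold iterated logarithm. We give $d$ and $c^*$ explicitly and attain the bound with $O(\log(1/\delta))$ expected samples. The same classification holds for minimax regret over $T$ rounds.

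Every $d\ge1$ occurs when the winners are the top $k$ arms by Copeland score, for suitable $k$ and number of arms. For ordinary Copeland winners, minimax weak regret is bounded for at most four arms, of order $\log\log T$ for five or six, and of order $\log T$ for seven or more.

**KEYWORDS:** preference learning, weak regret, best arm identification, tournament solutions, structured bandits

## 1 INTRODUCTION

Recommendation systems and language models are often trained by showing a user two options and recording which one is preferred. Dueling bandits model this interaction, and two objectives guide the choice of pairs. In RM the displayed options should be good: under *weak regret*, a round is free if at least one of them is a winner. In BAI the learner must name a winner, with error probability at most $\delta$, after few comparisons.

With numerical rewards these objectives are in tension [2]. Identifying the best arm costs regret of order $\log(1/\delta)$, because ruling out an inferior arm requires pulling it [25]. Ma et al. [19] observed that duels behave differently. If the arms are totally ordered, the best arm can eliminate all its rivals in free rounds, and their algorithm has expected weak regret bounded independently of $\delta$ and the horizon.

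That argument needs a Condorcet winner, an arm that beats all others. Aggregated preferences may contain cycles, and one then uses another notion of winner, such as the Copeland winners or the top cycle [21, 27]. This leads to our question:

*For which problems are RM and BAI compatible, and how large is the conflict in the others?*

One might expect two possibilities: either free actions certify the answer and regret is bounded, or they do not and regret is logarithmic. An example shows why there are more.

Take five arms, and let the winners be those that beat the most opponents. Suppose the unique winner $a$ beats three arms and loses to $b$. Only $b$ could outscore $a$, so the three wins of $a$ prove that the pair $\{a,b\}$ is free. Before playing this pair $T$ times, the learner must confirm those wins with about $\log T$ duels.

These duels are free too, but they would be costly if $b$ beat every arm. So before playing them, the learner must confirm that $b$ loses to some arm, with error probability about $1/\log T$. That takes about $\log\log T$ duels, and these are costly. The minimax weak regret turns out to be of order $\log\log T$.

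We prove that such chains of certificates are the only obstruction. Our contributions are as follows.

- **A classification with exact constants** (Theorem 3.2, Corollary 3.3). Each finite problem satisfying Assumption 1 has a combinatorial *depth* $d\in\{1,2,\dots,\infty\}$. The minimax regret of identification is bounded if $d=\infty$, and is $(c^*+o(1))\log^{(d)}(1/\delta)$ otherwise. The same holds for RM with $T$ in place of $1/\delta$, and for every tournament winner rule with gaps at least a known $\Delta$.
- **Nearly linear dependence on the number of arms** (Theorem 3.4). The whole winner set can be identified with bounded regret exactly when the rule ignores comparisons between losers. For such a rule, with $N$ arms, $k$ winners and minimum gap $\Delta>0$, regret $O(Nk^2\Delta^{-2}\log^2(N/\Delta))$ suffices. This algorithm need not run in polynomial time.
- **The depth of standard rules** (Theorem 4.1). Five classical tournament solutions are compatible. A rule that respects Condorcet winners and ever selects a single other arm has the full logarithmic conflict. Top-$k$ Copeland rules realize every finite depth.

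## 2 PROBLEM FORMULATION

We first describe dueling bandits, then a general model that contains their hardest instances.

There are $N\ge2$ arms, and arm $i$ wins a duel against $j\ne i$ with probability $p_{i,j}=1-p_{j,i}$. For $\Delta\in(0,1/2)$, let $\mathcal P_\Delta$ be the class of matrices with $|p_{i,j}-1/2|\ge\Delta$ for all $i\neq j$. In the *majority tournament* $G$, arm $i$ beats $j$ if $p_{i,j}>1/2$.

**Definition 2.1 (Winner rule).** A winner rule $S$ assigns a nonempty set $S(G)$ of winners to each tournament $G$ on the $N$ arms. The other arms are losers. A duel has weak regret $1$ if both arms are losers, and $0$ otherwise.

**The learning procedure.** In general, there is a set $\Theta$ of models and a set $\mathcal E$ of actions. In each round the learner chooses $e\in\mathcal E$, possibly at random. Under model $\theta$ it observes an independent sample from $\nu_{\theta,e}$ and incurs an unobserved regret $r_\theta(e)\ge0$. The *free* actions are $F(\theta)=\{e:r_\theta(e)=0\}$. Write $\mathrm{KL}_e(\theta,\theta')=\mathrm{KL}(\nu_{\theta,e}\|\nu_{\theta',e})$.

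**Assumption 1 (Finite problem).** *The sets $\Theta$ and $\mathcal E$ are finite, with $|\Theta|\ge2$, and the learner knows everything except which model is true. Every $F(\theta)$ is nonempty, every $\mathrm{KL}_e(\theta,\theta')$ is finite, and any two models have different observation laws on some action.*

Dueling matrices with all gaps exactly $\Delta$ form such a problem. Models are tournaments and actions are pairs of distinct arms. The divergence on a pair is zero if the two tournaments agree on it, and otherwise equals
$$I_\Delta=2\Delta\log\frac{1+2\Delta}{1-2\Delta}.$$

**Objective 1: Regret minimization.** Let $R_T$ be the total regret of the first $T$ rounds. The minimax regret is
$$U(T)=\inf_{\text{algorithms}}\ \sup_\theta\ \mathbb E_\theta R_T .$$

**Objective 2: Identification.** A *task* assigns to each model a nonempty set $\mathrm{Ans}(\theta)$ of correct answers, from a finite list. An algorithm is *$\delta$-correct* if, under every model, it answers at an almost surely finite time $\tau$ and errs with probability at most $\delta$. Its sample complexity is $\mathbb E_\theta\tau$. The regret cost of the task is
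$$V(\delta)=\inf_{\delta\text{-correct algorithms}}\ \sup_\theta\ \mathbb E_\theta R_\tau .$$
The task is *compatible* with RM if $V(\delta)$ stays bounded as $\delta\to0$. We use three tasks:

- **BAI:** name one winner, so $\mathrm{Ans}(G)=S(G)$.
- **Set identification:** name all the winners, so $\mathrm{Ans}(G)=\{S(G)\}$.
- **The RM task:** name a free action, so $\mathrm{Ans}(\theta)=F(\theta)$.

Logarithms are natural, $\log^{(1)}=\log$, and $\log^{(i+1)}=\log\log^{(i)}$. Except in Theorem 3.4, asymptotic notation refers to a fixed problem with $\delta\to0$ or $T\to\infty$.

## 3 PROPOSED APPROACH

We first define the depth and an algorithm built on it. We then show that this algorithm is optimal, and finally reduce the dependence on $N$ for a broad class of compatible rules.

### 3.1 Identification as a chain of certificates

For a set $\mathcal H$ of models, put
$$F(\mathcal H)=\bigcap_{\theta'\in\mathcal H}F(\theta'),\qquad \mathrm{Ans}(\mathcal H)=\bigcap_{\theta'\in\mathcal H}\mathrm{Ans}(\theta').$$
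Suppose the truth is $\theta$, and every model outside $\mathcal H$ has been rejected at error level $e^{-x}$. The learner can then afford to play the actions of $F(\mathcal H)$ about $e^x$ times. This buys far higher confidence, but only against models that differ from $\theta$ on those actions. The models that remain are
$$\Phi_\theta(\mathcal H)=\{\theta':\ \nu_{\theta',e}=\nu_{\theta,e}\text{ for all }e\in F(\mathcal H)\}.$$
The map $\Phi_\theta$ preserves inclusion, and its values contain $\theta$. Hence the sets
$$\mathcal H_0(\theta)=\{\theta\},\qquad \mathcal H_{i+1}(\theta)=\Phi_\theta(\mathcal H_i(\theta))$$
increase, and reach a fixed point $\mathcal H_\infty(\theta)$ within $|\Theta|$ steps.

**Definition 3.1 (Depth).** Let $d(\theta)$ be the least $i$ with $\mathrm{Ans}(\mathcal H_i(\theta))=\emptyset$, or $\infty$ if there is none. The depth of the task is $d=\min_\theta d(\theta)\ge1$.

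Suppose $d<\infty$. An allocation $w\in[0,\infty)^{\mathcal E}$ fails to reject the models in
$$\mathcal B_\theta(w)=\Big\{\theta':\ \sum_e w_e\,\mathrm{KL}_e(\theta,\theta')<1\Big\}.$$
Call $w$ *feasible* for $\theta$ if $\mathrm{Ans}\big(\Phi_\theta^{\,d-1}(\mathcal B_\theta(w))\big)\ne\emptyset$, and define
$$c(\theta)=\min_{w\text{ feasible}}\ \sum_e w_e\,r_\theta(e),\qquad c^*=\max_\theta c(\theta).\tag{1}$$
Each $c(\theta)$ is the smallest value among finitely many linear programs (Appendix A.1).

Let $\kappa$ be the smallest positive value of $\mathrm{KL}_e(\theta,\theta')$. For a batch of observations, let $\Lambda(\theta,\theta')$ be its log-likelihood ratio in favor of $\theta$ against $\theta'$.

**Algorithm 1: Nested Certification** (finite depth $d$, small $\delta$, slack $\varepsilon>0$)

Set $x_{d-1}=\log(2/\delta)$ and $x_{i-1}=\log x_i$, so that $x_0=\log^{(d)}(2/\delta)$. Repeat the following *attempt*, always with fresh samples.

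1. **Guess.** Play every action $\lceil\sqrt{x_0}\rceil$ times, and let $\theta$ be a maximum likelihood model.
2. **Plan.** Let $w^0$ attain $c(\theta)$, and put $\mathcal B_i=\Phi_\theta^{\,i}(\mathcal B_\theta(w^0))$. For $i\ge1$, let $w^i$ equal $1/\kappa$ on $F(\mathcal B_{i-1})$ and $0$ elsewhere.
3. **Certify.** In stage $i=0,\dots,d-1$, play each action $e$ exactly $\lceil(1+\varepsilon)w^i_ex_i\rceil$ times. The stage passes if its observations give $\Lambda(\theta,\theta')\ge x_i$ for all $\theta'\notin\mathcal B_i$. Otherwise start a new attempt.
4. **Answer.** If all stages pass, return an element of $\mathrm{Ans}(\mathcal B_{d-1})$.

### 3.2 The conflict between RM and BAI is an iterated logarithm

Our main theorem shows that no algorithm can shorten this chain or start it more cheaply.

**Theorem 3.2.** *Under Assumption 1, consider any task, with depth $d$.*

1. *If $d<\infty$, then $0<c^*<\infty$ and*
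$$V(\delta)=(c^*+o(1))\log^{(d)}(1/\delta).$$
2. *If $d=\infty$, then $V(\delta)=O(1)$.*

*In both cases the bound is attained by algorithms with sample complexity $O(\log(1/\delta))$.*

3. *Let $d$ and $c^*$ be those of the RM task. If $d<\infty$, then*
$$U(T)=(c^*+o(1))\log^{(d)}T.$$
*If $d=\infty$, a single algorithm has $\mathbb E_\theta R_\infty<\infty$ for every $\theta$.*

**Corollary 3.3.** *Fix $N$, $\Delta$, a winner rule and one of the three tasks. Theorem 3.2 remains true when correctness and worst-case regret are taken over all of $\mathcal P_\Delta$. The depth does not depend on $\Delta$. If it is finite, then $c^*=q/I_\Delta$ for a rational $q\in[1,\binom N2]$ that does not depend on $\Delta$.*

**Remark 1.** If every model has a unique free action, the RM task has depth $1$ or $\infty$. Indeed, $F(\mathcal H_1(\theta))\neq\emptyset$ then forces $F(\mathcal H_1(\theta))=F(\theta)$, so $\mathcal H_2(\theta)=\mathcal H_1(\theta)$. This dichotomy is classical, and at depth $1$ the program (1) is that of [1, 12]. The intermediate depths need several free actions, as weak regret naturally provides.

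**Remark 2.** At finite depth, knowledge of $T$ affects only the constant. In dueling bandits the same is true of $\Delta$. See Appendices A.3 and A.5.

### 3.3 An implementation nearly linear in the number of arms

A rule is *independent of losers* if $S(G')=S(G)$ whenever $G'$ agrees with $G$ on all pairs meeting $S(G)$. Social choice theory calls this independence of unchosen alternatives [5]. It characterizes compatibility for set identification, and it also lets the learner avoid inspecting all pairs.

We use the confidence-interval test of Ma et al. [19]. To *denoise a pair at strength $x\ge1$*, duel it until, after some number $n$ of duels, the empirical winning rate is more than $\sqrt{(x+\log(2n^2))/(2n)}$ away from $1/2$. Then orient the pair in favor of the leader.

**Algorithm 2: Random Pivot Certification**

Set $x=\log(4N^3)$. Repeat the following attempt with fresh samples, starting with $m=1$ and no pair oriented.

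1. A *candidate* is a set of at most $m$ arms that is the winner set of some tournament consistent with the current orientations. While there is no candidate, double $m$.
2. Draw a candidate $A$ uniformly. Denoise, at strength $x$, every unoriented pair meeting $A$. If $A$ is no longer a candidate, return to step 1.
3. In stages $s=1,2,\dots$, denoise all pairs meeting $A$ again, at strength $2^sx$. If an orientation changes, start a new attempt.

The answer is the first set $A$ to pass a stage with $2^sx\ge\log(2/\delta)$. Play may continue after the answer.

**Theorem 3.4.** *Set identification on $\mathcal P_\Delta$ is compatible with RM if and only if $S$ is independent of losers. Otherwise its depth is $1$.*

*If $S$ is independent of losers and $\delta\le1/2$, Algorithm 2 is $\delta$-correct. It uses neither $\Delta$ nor the true number $k$ of winners, and satisfies*
$$\mathbb E R_\infty\le C\,\frac{Nk^2}{\Delta^2}\log^2\frac N\Delta,\qquad 
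\mathbb E\tau\le C\,\frac{Nk^2}{\Delta^2}\log^2\frac N\Delta+C\,\frac{Nk}{\Delta^2}\log\frac1\delta ,$$
*where $C$ is a universal constant.*

**Remark 3.** These bounds count duels. Sampling a candidate may take exponential time, and we do not claim that the factor $k^2$ is optimal.

## 4 APPLICATIONS

Simulations at feasible horizons cannot separate iterated logarithms, so we evaluate concrete rules by computing their depths.

The *score* of an arm is the number of arms it beats. The *top-$k$ Copeland rule* selects every arm that is strictly outscored by fewer than $k$ arms. The case $k=1$ is the Copeland rule. A rule is *Condorcet-consistent* if it selects only the Condorcet winner whenever there is one. The other rules below are defined in [5].

**Theorem 4.1.** *On $\mathcal P_\Delta$, with $N$ and $\Delta$ fixed, the following hold.*

| | Winner rule | Minimax weak regret $U(T)$ | Regret cost $V(\delta)$ of BAI |
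|---|---|---|---|
| (a) | Top cycle, uncovered set, Banks set, minimal covering set, bipartisan set | $O(1)$ | $O(1)$ |
| (b) | Copeland, $N\le4$ | $O(1)$ | $O(1)$ |
| (c) | Copeland, $N\in\{5,6\}$ | $(1/I_\Delta+o(1))\log\log T$ | $\Theta(\log(1/\delta))$ |
| (d) | Copeland, $N\ge7$ | $\Theta(\log T)$ | $\Theta(\log(1/\delta))$ |
| (e) | Top-$k$ Copeland, where $\frac N{d+1}+4(d+1)\le N-k<\frac Nd$ for an integer $d\ge1$ | $\Theta(\log^{(d)}T)$ | $\Theta(\log^{(d)}(1/\delta))$ |

*Moreover, (f) if a Condorcet-consistent rule selects a single arm in some tournament without a Condorcet winner, its regret cost of BAI is $\Theta(\log(1/\delta))$.*

Row (e) applies to $k=\lfloor\alpha N\rfloor$ whenever $\frac{d-1}d<\alpha<\frac d{d+1}$ and $N$ is large. Suppose, for example, that a user is satisfied when one displayed item is in the top 40% of a large catalogue. The minimax regret then has order $\log T$. For the top 60% it has order $\log\log T$, and for the top 70% it has order $\log\log\log T$.

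Part (f) shows that the compatibility found in [19] does not survive any way of breaking cycles down to one best arm.

## 5 RELATED WORK

**Dueling bandits in the objective of RM.** Weak regret is due to Yue et al. [26]. Given a Condorcet winner, Chen and Frazier [7] bounded it independently of the horizon, and Saad et al. [22] obtained the optimal worst-case order. Without one, logarithmic regret bounds are known for Copeland winners, under a loss that charges both arms [16, 27], and for the top cycle, uncovered set and Banks set [21]. Hilgendorf [13] studies weak regret for several notions of winner in adversarial environments.

**Dueling bandits in the objective of BAI.** Karnin [15] separates guessing a certificate from verifying it. Saad, Thuot and Verzelen [23] study the instance-dependent complexity of finding a Condorcet winner. Maiti et al. [20] search over small sets of actions to find sparse equilibria with nearly linearly many queries. Algorithm 2 applies random pivoting to such sets, using only independence of losers.

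**Simultaneous objective of RM and BAI.** The closest work is that of Ma et al. [19], whose question we take up. Wang and Ding [24] replace their total order by a Condorcet winner and bound both objectives by $O(N\Delta^{-2}\log(1/(\delta\Delta)))$. For numerical rewards, see [10, 25].

**Structured bandits.** The logarithmic theory goes back to [1, 12, 17], and bounded regret is studied in [14, 18]. Guessing a model and then testing it follows Chernoff [8]; see also [11, 15]. Optimizing over the answer to be certified follows Degenne and Koolen [9]. Our lower bound iterates the change of measure of Lai and Robbins [17], and the sets $\mathcal H_i$ resemble Aumann's levels of knowledge [3]. To our knowledge, the depth, the hierarchy and its constants for $d\ge2$ are new.

## 6 CONCLUSION

For finite problems under Assumption 1, and for tournament winner rules with a positive minimum gap, identification is compatible with RM exactly when each model has a set of actions that certifies both an answer and the fact that those actions are free. Otherwise the chain of certificates ends after $d$ steps, and the minimax regret is an explicit multiple of the $d$-fold logarithm.

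The classification is asymptotic for a fixed problem. Bounds uniform in $N$ and $T$ remain open, as does the extension to general infinite model classes.

# Supplementary Materials

## A ANALYSIS

Appendices A.1–A.3 prove Theorem 3.2. The remaining parts treat dueling bandits.

### A.1 Proof of Theorem 3.2: the upper bound at finite depth

**The constant.** For large $w$ we have $\mathcal B_\theta(w)=\{\theta\}$. Such a $w$ is feasible because $d(\theta)\ge d$. By monotonicity of $\Phi_\theta$, the feasible set is the union of the polyhedra
$$\Big\{w\ge0:\ \sum_ew_e\mathrm{KL}_e(\theta,\theta')\ge1\text{ for all }\theta'\notin\mathcal B\Big\}$$
over the sets $\mathcal B\ni\theta$ with $\mathrm{Ans}(\Phi_\theta^{\,d-1}(\mathcal B))\ne\emptyset$. So the minimum in (1) is finite and attained.

Suppose $d(\theta)=d$. An allocation of cost zero is supported on $F(\theta)$, so $\mathcal B_\theta(w)\supseteq\mathcal H_1(\theta)$. Then $\Phi_\theta^{\,d-1}(\mathcal B_\theta(w))\supseteq\mathcal H_d(\theta)$, and $w$ is infeasible. Hence $c^*>0$.

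**One attempt.** Let $\theta^*$ be the true model and $\theta$ the guess. The choice of $\kappa$ gives $\mathcal B_i=\mathcal B_\theta(w^i)$ for every $i$. We use two facts.

- (A) Given a guess with $\theta^*\notin\mathcal B_i$, stage $i$ passes with probability at most $e^{-x_i}$. This is Markov's inequality, since $\mathbb E_{\theta^*}e^{\Lambda(\theta,\theta^*)}=1$.
- (B) With probability $1-o(1)$, we have $\theta=\theta^*$ and all stages pass. This follows from the law of large numbers. In particular, when $\theta=\theta^*$ and $\theta'\notin\mathcal B_i$, the ratio $\Lambda(\theta,\theta')/x_i$ tends to a limit of at least $1+\varepsilon$.

Guessing costs regret $O(\sqrt{x_0})$. Stage $0$ costs at most $(1+\varepsilon)c^*x_0+O(1)$ if the guess is right, and $O(x_0)$ on the event of probability $o(1)$ that it is wrong.

Stage $i\ge1$ plays only actions of $F(\mathcal B_{i-1})$, so it is free if $\theta^*\in\mathcal B_{i-1}$. Otherwise, by (A), it is reached with probability at most $e^{-x_{i-1}}=1/x_i$, and it costs $O(x_i)$. Its expected regret is therefore $O(1)$.

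Thus an attempt has expected regret at most $((1+\varepsilon)c^*+o(1))x_0$ and length $O(\log(1/\delta))$. A wrong answer requires $\theta^*\notin\mathcal B_{d-1}$, so by (A) it has probability at most $\delta/2$.

**All attempts.** Attempts are independent and identically distributed. By (B), their expected number is $1+o(1)$. Wald's identity multiplies the regret, length and error bounds by this factor, so the algorithm is $\delta$-correct for small $\delta$. Letting $\varepsilon$ tend to zero slowly enough gives the upper bound. ∎

### A.2 Proof of Theorem 3.2: the lower bound

Put $L_i=\log^{(d-i)}(1/\delta)$ for $0\le i\le d-1$, and $L=L_0$. Thus $L_{i+1}=e^{L_i}$ and $L_{d-1}=\log(1/\delta)$.

It suffices to consider $\delta$-correct algorithms whose expected regret is at most $(c^*+1)L$ under every model. Fix $\theta$ with $c(\theta)=c^*$, and fix $\varepsilon\in(0,1/2)$. We prove
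$$\mathbb P_\theta\big(R_\tau<(1-2\varepsilon)c^*L\big)\to0,\tag{2}$$
which implies the lower bound.

**Two tools.** Let $n_e$ count the plays of $e$ up to time $\tau$, and let $\Lambda(\theta,\theta')$ refer to the whole transcript. If an event $A$ is determined by this transcript, including the answer, and $\Lambda(\theta,\theta')\le y$ on $A$, then
$$\mathbb P_\theta(A)\le e^y\,\mathbb P_{\theta'}(A).\tag{3}$$

Draw each action's observations in advance under $\theta$. Let $Z_{e,\theta'}(n)$ be the log-likelihood ratio of the first $n$ observations of $e$. If $\mathrm{KL}_e(\theta,\theta')=0$, it vanishes. Otherwise the strong law shows that
$$\sup_n\big[Z_{e,\theta'}(n)-(1+\varepsilon)n\,\mathrm{KL}_e(\theta,\theta')\big]$$
is almost surely finite. Its law does not depend on the algorithm. Hence the event
$$\Omega=\Big\{\Lambda(\theta,\theta')\le(1+\varepsilon)\sum_en_e\mathrm{KL}_e(\theta,\theta')+\sqrt L\ \text{ for all }\theta'\Big\}$$
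satisfies $\mathbb P_\theta(\Omega)\to1$, uniformly over algorithms.

**Reduction to one set of models.** Define the random allocation $w_e=n_e/((1-2\varepsilon)L)$. On the event in (2), it costs less than $c(\theta)$ and so is infeasible. There are finitely many subsets of $\Theta$. It therefore suffices to fix $\mathcal B\ni\theta$ with $\mathrm{Ans}(\Phi_\theta^{\,d-1}(\mathcal B))=\emptyset$, and to show that
$$A_0=\Omega\cap\{\mathcal B_\theta(w)=\mathcal B\}$$
has probability tending to zero under $\theta$.

Write $\mathcal B_i=\Phi_\theta^{\,i}(\mathcal B)$. For $0\le i\le d-2$, define
$$A_{i+1}=A_i\cap\big\{n_e\le L_{i+1}^{1-\varepsilon/2}\text{ for all }e\notin F(\mathcal B_i)\big\}.$$
We claim that, for small $\delta$ and all $0\le i\le d-1$,
$$\Lambda(\theta,\theta')\le(1-\varepsilon)L_i\quad\text{on }A_i,\text{ for every }\theta'\in\mathcal B_i.\tag{4}$$

For $i=0$, the definitions of $\Omega$ and $\mathcal B_\theta(w)$ give
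$$\Lambda(\theta,\theta')\le(1+\varepsilon)(1-2\varepsilon)L+\sqrt L\le(1-\varepsilon)L.$$
For $i\ge1$, a model in $\mathcal B_i$ differs from $\theta$ only on actions outside $F(\mathcal B_{i-1})$. On $A_i$, each of these is played at most $L_i^{1-\varepsilon/2}$ times. So $\Omega$ gives $\Lambda(\theta,\theta')\le O(L_i^{1-\varepsilon/2})+\sqrt L=o(L_i)$, which proves (4).

**Each step loses little probability.** Let $i\le d-2$ and $e\notin F(\mathcal B_i)$. Some $\theta'\in\mathcal B_i$ has $r_{\theta'}(e)>0$, and the regret bound under $\theta'$ gives $\mathbb E_{\theta'}n_e=O(L)$. By (3), (4) and Markov's inequality,
$$\mathbb P_\theta\big(A_i\cap\{n_e>L_{i+1}^{1-\varepsilon/2}\}\big)\le L_{i+1}^{1-\varepsilon}\cdot\frac{O(L)}{L_{i+1}^{1-\varepsilon/2}}\le O(L)\,e^{-\varepsilon L/2}\to0 .$$
Summing over $e$ gives $\mathbb P_\theta(A_i\setminus A_{i+1})\to0$.

**The last event is unlikely.** Since $\mathrm{Ans}(\mathcal B_{d-1})=\emptyset$, every answer is wrong for some model in $\mathcal B_{d-1}$. By (3), (4) and $\delta$-correctness,
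$$\mathbb P_\theta(A_{d-1})\le\sum_{\theta'\in\mathcal B_{d-1}}\mathbb P_\theta\big(A_{d-1}\cap\{\text{answer}\notin\mathrm{Ans}(\theta')\}\big)\le|\Theta|\,\delta^{-(1-\varepsilon)}\,\delta\to0 .$$
Therefore $\mathbb P_\theta(A_0)\to0$, and (2) follows. ∎

### A.3 Proof of Theorem 3.2: infinite depth and RM

**Infinite depth.** Fix a large integer $m$ that does not depend on $\delta$. An attempt plays every action $m$ times and guesses a maximum likelihood model $\theta$. Put $\mathcal H=\mathcal H_\infty(\theta)$ and $E=F(\mathcal H)$.

The attempt then runs in cycles, each playing every action of $E$ once. Since $\mathcal H=\Phi_\theta(\mathcal H)$, one cycle has divergence at least $\kappa$ from $\theta$ to any $\theta'\notin\mathcal H$. After cycle $n$, restart if the observations of these $n$ cycles give
$$\Lambda(\theta,\theta')<\kappa n/2-m\quad\text{for some }\theta'\notin\mathcal H.$$
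The first time a cycle with $\kappa n/2-m\ge\log(2/\delta)$ ends without a restart, answer with an element of $\mathrm{Ans}(\mathcal H)$. This set is nonempty because $d=\infty$.

By the strong law, we can choose $m$ so that, under every model, an attempt guesses correctly and never restarts with probability at least $1/2$. The expected number of attempts is then at most $2$.

If the truth lies in $\mathcal H$, all cycles are free and the answer is correct. Otherwise, as in (A), the attempt survives $n$ cycles with probability at most $e^{m-\kappa n/2}$. So each attempt has expected regret $O(1)$, even if it continues after answering, and errs with probability at most $\delta/2$. It answers or restarts within $O(\log(1/\delta))$ rounds. This proves part 2.

For the RM task, $E=\mathrm{Ans}(\mathcal H)$ is nonempty. The procedure can therefore run forever, and it has $\mathbb E R_\infty=O(1)$.

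**RM at finite depth.** Let $V$ refer to the RM task. Run a $(1/T)$-correct algorithm and then repeat its answer until time $T$. This gives $U(T)\le V(1/T)+O(1)$, and in particular $U(T)=O(\log T)$.

Conversely, run an algorithm with worst-case regret at most $U(T)+1$ for $T$ rounds, and answer with the action of a uniformly random round. This errs with probability $O((\log T)/T)$. Hence $V((\log T)^2/T)\le U(T)+1$ for large $T$. Since $\log^{(d)}(T/(\log T)^2)\sim\log^{(d)}T$, part 3 follows from part 1. ∎

**Unknown horizon (Remark 2).** Define $T_j$ by $\log^{(d)}T_j=2^j$, for $j$ starting from a large constant. In epoch $j$, run Algorithm 1 for the RM task with $\delta=1/T_j$, and then repeat its answer $T_j$ times. The epoch has expected regret $O(2^j)$. An epoch $j$ after the first starts by time $T$ only if $T_{j-1}\le T$. The total is $O(\log^{(d)}T)$.

### A.4 Proof of Corollary 3.3

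The lower bounds hold because $\mathcal P_\Delta$ contains the matrices whose gaps all equal $\Delta$.

For the upper bounds, run the algorithms designed for that finite class. Let the true matrix have tournament $G^*$. Couple its duels with those of the gap-$\Delta$ model $G^*$, so that the better arm wins under the true matrix whenever it wins under that model. On any fixed batch of duels, this can only increase $\Lambda(G^*,G)$ and decrease $\Lambda(G,G^*)$, for every $G$.

Every probability estimate for the algorithms in A.1 and A.3 bounds the chance that $\Lambda(G^*,\cdot)$ is small or that $\Lambda(\cdot,G^*)$ is large. The batches involved are either fixed in advance or determined by an independent guess. So the estimates hold uniformly over $\mathcal P_\Delta$. Regrets and correct answers depend only on $G^*$.

The maps $\Phi_G$ do not involve $\Delta$. After scaling $w$ by $I_\Delta$, the linear programs of A.1 have coefficients $0$ and $1$, so $q$ is rational and independent of $\Delta$. The allocation $w\equiv1/I_\Delta$ is feasible, which gives $q\le\binom N2$. An allocation of cost below $1/I_\Delta$ has $\mathcal B_G(w)\supseteq\mathcal H_1(G)$. It is infeasible when $d(G)=d$, which gives $q\ge1$. ∎

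### A.5 Proof of Theorem 3.4

If $S$ is not independent of losers, some $\mathcal H_1(G)$ contains tournaments with different winner sets, so the depth is $1$. From now on assume that $S$ is independent of losers.

**Denoising.** By Hoeffding's inequality, denoising at strength $x$ errs with probability at most $\sum_n e^{-x}/(2n^2)\le e^{-x}$. Once $n$ exceeds a constant multiple of $\Delta^{-2}(x+\log(1/\Delta))$, the radius is below $\Delta/2$, and the test is still running with probability at most $e^{-n\Delta^2/2}$. Its expected length is therefore $O(\Delta^{-2}(x+\log(1/\Delta)))$.

**The search.** Imagine that all the strength-$x$ tests of an attempt are run in advance, producing a tournament $G$. Steps 1 and 2 reveal some of its pairs. If the pivot $A$ remains a candidate, then $G$ agrees with a tournament whose winner set is $A$ on all pairs meeting $A$. Hence $A=S(G)$.

**Lemma A.1.** *Let $A\ne B$ be candidates. Either revealing the pairs meeting $A$ removes $B$, or revealing the pairs meeting $B$ removes $A$.*

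*Proof.* Suppose neither happens. Then some $G_B$ with $S(G_B)=B$ agrees with $G$ on the pairs meeting $A$. Likewise, some $G_A$ with $S(G_A)=A$ agrees with $G$ on the pairs meeting $B$.

On pairs meeting both sets, $G_A$ and $G_B$ agree with $G$, and so with each other. Thus there is a tournament that follows $G_A$ on pairs meeting $A$ and follows $G_B$ on pairs meeting $B$. Its winner set equals both $A$ and $B$, a contradiction. ∎

By the lemma, a uniform pivot removes at least half of the other candidates in expectation. The pivot itself is removed or ends the search. There are at most $N^m$ candidates for a given $m$, so the expected number of pivots for that $m$ is $O(m\log N)$. Each reveals at most $mN$ pairs.

The set $S(G)$ is always a candidate once $m\ge|S(G)|$, so $m<2|S(G)|$ throughout. Given $G$, the search therefore reveals $O(N|S(G)|^2\log N)$ pairs in expectation.

Let $G^*$ be the true tournament. We have $\mathbb P(G\ne G^*)\le\binom N2e^{-x}\le1/(8N)$, and at most $N^2$ pairs are ever revealed. The expected number of revealed pairs is thus $O(Nk^2\log N)$. Each test uses fresh samples, so the search takes $O(Nk^2\Delta^{-2}\log^2(N/\Delta))$ duels in expectation.

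**The certification.** Suppose first that $G$ and $G^*$ agree on all pairs meeting $A$. Then $A=S(G^*)$, and step 3 is free. Let $s^*$ be the first stage with $2^{s^*}x\ge\log(2/\delta)$. The expected length of stages $1,\dots,s^*$ is
$$O\Big(\frac{Nk}{\Delta^2}\Big(2^{s^*}x+s^*\log\frac1\Delta\Big)\Big)=O\Big(\frac{Nk}{\Delta^2}\Big(\log\frac N\delta+\log^2\frac1\Delta\Big)\Big),$$
where we used $s^*\log(1/\Delta)\le (s^*)^2+\log^2(1/\Delta)$.

The opposite case has probability at most $1/(8N)$. In that case stage $s$ passes with probability at most $e^{-2^sx}$. So step 3 has conditional expected length $O(N^2\Delta^{-2}\log(N/\Delta))$, and it answers with probability at most $\delta/2$.

Finally, an attempt makes no denoising error, and hence never restarts, with probability at least $1-\binom N2\sum_{s\ge0}e^{-2^sx}\ge1/2$. The expected number of attempts is at most $2$. Adding the bounds proves the theorem. ∎

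**Unknown gap at finite depth (Remark 2).** Modify Algorithm 1 as follows, with $x_{d-1}=\log(2N^2/\delta)$. Replace the guess and stage $0$ by denoising all pairs at strength $x_0$, which gives a tournament $G$. In stage $i\ge1$, denoise the pairs of $F(\mathcal H_{i-1}(G))$ at strength $x_i$, and restart on any disagreement with $G$. Answer from $\mathrm{Ans}(\mathcal H_{d-1}(G))$.

The probability that $G^*\notin\mathcal H_i(G)$ and stage $i$ passes is at most $N^2e^{-x_i}$. The computation of A.1 then gives $\delta$-correctness and regret $O(x_0)$ for small $\delta$.

### A.6 Proof of Theorem 4.1

By Corollary 3.3, it suffices to compute the depths, and the constant in (c). If all tournaments in a set share a winner, they share a free pair. Hence $d_{\rm BAI}\le d_{\rm RM}$. We write $\mathcal H_i$ for $\mathcal H_i(G)$.

**Part (a).** Call a nonempty set $A$ *self-certifying* for $G$ if $A\subseteq S(G')$ for every $G'$ that agrees with $G$ on the pairs meeting $A$. By induction, all members of every $\mathcal H_i$ then agree with $G$ on those pairs. So $d_{\rm BAI}(G)=\infty$.

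The top cycle, the minimal covering set and the bipartisan set are independent of losers [5]. For them, $A=S(G)$ is self-certifying. The uncovered set contains the Banks set [5], so it remains to treat the Banks set.

A *chain* is a possibly empty transitive subtournament, and an arm *extends* a chain if it beats all its members. The Banks winners are the top arms of the chains that no arm extends. Following the idea of minimal extending sets [4, 6], call $A$ *closed* if every chain in $A$ that some arm extends is also extended by an arm of $A$. The set of all arms is closed, and the empty set is not.

Let $A$ be a minimal closed set and let $b\in A$. Since $A\setminus\{b\}$ is not closed, some chain $Q\subseteq A\setminus\{b\}$ is extended by some arm but by no arm of $A\setminus\{b\}$. Since $A$ is closed, $b$ extends $Q$. No arm of $A$ extends $Q\cup\{b\}$, so no arm does. Thus $b$ is a Banks winner, and this certificate involves only pairs meeting $A$. So $A$ is self-certifying.

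**Part (f).** Let $S(G)=\{a\}$, and let $b$ beat $a$. Reorient pairs avoiding $a$ so that $b$ beats every arm. The new tournament lies in $\mathcal H_1$ and has winner set $\{b\}$. Hence $d_{\rm BAI}=1$.

**Parts (b) and (c).** Let $N\le6$, let $s$ be the top score in $G$, and let $a$ be a winner. All winners of $G$ keep the score $s$ throughout $\mathcal H_1$. Say that a loser *overtakes* in $G'\in\mathcal H_1$ if its score there exceeds $s$.

- If $s=N-1$, no arm can overtake.
- If $s=N-2$, an overtaking arm must beat every arm. It is therefore the unique arm that beats $a$, and all its defeats in $G$ must be reversed. If $G$ has two or more winners, one of them has its only defeat against another, so no loser can overtake.
- If $s\le N-3$, there are two cases. Either $N=5$ and all arms are winners, or $N=6$ and $s=3$. In the second case the scores sum to $15$, so there are at most three losers. An overtaking arm needs two further wins. It must lose in $G$ to both other losers, and both pairs must be reversed.

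If no arm can overtake, $S(G)$ is self-certifying. This is always so for $N\le4$, since a tournament on at most four arms without a Condorcet winner has $s=N-2$ and at least two winners. This proves (b).

Otherwise exactly one arm $b$ can overtake, and some pair $e$ of losers is reversed whenever it does. Every member of $\mathcal H_1$ has $a$ or $b$ as a winner. So $\{a,b\}\in F(\mathcal H_1)$, and $d_{\rm RM}\ge2$.

Give weight $1/I_\Delta$ to the pairs of $F(G)\cup\{e\}$ and weight $0$ to the rest. No arm overtakes in $\mathcal B_G(w)$, so $F(\mathcal B_G(w))=F(G)$ and $\Phi_G(\mathcal B_G(w))=\mathcal H_1$. Thus $w$ is feasible at depth $2$ and costs $1/I_\Delta$.

Now reverse one pair of a regular tournament on five arms. For $N=6$, also add an arm that loses to all others. The result has a unique winner $a$, beaten by exactly one arm $b$. As in (f), $b$ is the unique winner of some member of $\mathcal H_1$. So $d_{\rm BAI}=1$ and $F(\mathcal H_1)=\{\{a,b\}\}$.

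Then $\mathcal H_2$ contains a tournament in which a third arm is the Condorcet winner, so $F(\mathcal H_2)=\emptyset$. Hence $d_{\rm RM}=2$. The allocation above gives $q\le1$, and Corollary 3.3 gives $q\ge1$. This proves (c).

**Part (d).** Reverse one pair of a regular tournament on seven arms, and add $N-7$ arms that lose to these seven. The unique winner $a$ has score $N-3$. Any $b\ne a$ becomes the unique winner if we let it beat all arms other than $a$. So every arm is the unique winner of some member of $\mathcal H_1$, and $F(\mathcal H_1)=\emptyset$. Both depths equal $1$.

**Part (e): the depths are at least $d$.** Put $h=N-k$. Take any $G$, and order the arms by decreasing score. We claim that, for $i\le d-1$, the first $N-(i+1)h$ arms are winners throughout $\mathcal H_i$. This holds for $i=0$.

Suppose the first $m$ arms are winners throughout $\mathcal H_i$. Then they keep their scores throughout $\mathcal H_{i+1}$. There, each of the first $m-h$ arms is strictly outscored by at most
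$$(m-h-1)+(N-m)=k-1$$
arms, so it remains a winner. This proves the claim. Since $N-dh\ge1$, we get $d_{\rm BAI}\ge d$.

**Part (e): the depths are at most $d$.** An arm is a loser exactly when at most $h$ arms, itself included, have a score no larger than its own.

Let $n$ be the largest odd integer not exceeding $N/(d+1)$, and let $\rho=N-(d+1)n<2(d+1)$. The hypothesis implies $N/(d+1)>4d(d+1)$. It follows that
$$n\ge3d+3,\qquad \rho+n+2d+2\le h.\tag{5}$$

Split the arms into a set $X_0$ of size $\rho$ and layers $X_1,\dots,X_{d+1}$ of size $n$. Define $G$ as follows.

- The arms of $X_0$ lose to all other arms. Pairs inside $X_0$ are oriented arbitrarily.
- Each layer is a regular tournament.
- Identify each layer with $\mathbb Z_n$. For $1\le i<j$, let $u\in X_j$ beat $v\in X_i$ exactly when $v-u\in\{0,\dots,(n-1)/2\}$.

For an arm outside $X_0$, let its *balance* be its wins minus its losses against arms outside $X_0$. Balance orders these arms as the score does, and they all outscore the arms of $X_0$. Each arm gains balance $1$ from every lower layer and loses $1$ to every higher layer. So the arms of $X_i$ have balance $2i-d-2\in[-d,d]$.

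Let $W_i=X_0\cup\dots\cup X_i$. We claim that, for $0\le i\le d$, no pair inside $W_{i+1}$ belongs to $F(\mathcal H_i)$. For $i=0$ this holds because all arms of $W_1$ are losers, by (5).

Let $1\le i\le d$. By the induction hypothesis, $\mathcal H_i$ contains every tournament obtained from $G$ by reorienting pairs inside $W_i$. Fix a pair inside $W_{i+1}$. Choose $Z\subseteq W_i\setminus X_0$ of size $2d+2$ that contains whichever arms of the pair lie in $W_i\setminus X_0$. Let $Y=W_i\setminus(X_0\cup Z)$, so that $|Y|\ge d+1$ by (5).

Let every arm of $Y$ beat every arm of $Z$. Orient the pairs inside $Y$, and those inside $Z$, so that each arm's wins and losses there differ by at most one. The higher layers contribute between $-d$ and $-1$ to the balance of each arm of $Y\cup Z$. Therefore:

- every arm of $Y$ has balance at least $(2d+2)-1-d=d+1$;
- every arm of $Z$ has balance at most $-(d+1)+1-1=-d-1$;
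- the balances in $X_{i+1},\dots,X_{d+1}$ are unchanged.

The arms whose score is at most that of $X_{i+1}$ are now exactly those of $X_0\cup Z\cup X_{i+1}$. By (5) there are at most $h$ of them, so they are all losers. They include both arms of the fixed pair, which proves the claim.

Taking $i=d$ gives $F(\mathcal H_d)=\emptyset$. Thus $d\le d_{\rm BAI}\le d_{\rm RM}\le d$. ∎
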